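\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par{\em Proof. }}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\title{Optimal Reduced-Order Neural Networks\\ under Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic constraints allow a small ReLU network to be synthesized together with a certificate that it stays close to a larger one. The small network may be deep or implicit, but the synthesis problem is then a bilinear matrix inequality whose optimum is not understood. Here, that optimum is characterised for every full-order network with one hidden layer. Up to a factor that is independent of the numbers of neurons and outputs, it equals the error bound obtained by merging neurons and using the Lipschitz continuity of the ReLU. Depth and feedback in the reduced-order network can improve the certificate by at most this factor. The factor is an absolute constant when the biases are at most comparable to the weights. It is $O(\sqrt{\log (2n)})$ for any network on $n$ inputs whose neurons all switch on the input set, and this order is sharp. For full-order networks of any depth, a minimal realisation theorem is proved: the least order at which an arbitrarily small error can be certified is found exactly by two sweeps through the network.
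\end{abstract}

\section{Introduction}

As neural networks move onto hardware with little memory, trained networks are often replaced by smaller ones, and in safety-critical uses the replacement should come with a worst-case error bound. Drummond, Turner and Duncan \cite{DTD} proposed to search for the small network and its bound together. Their method builds on semi-definite programmes (SDPs) for verification \cite{FMP,RSL} and on quadratic constraints that couple the neurons of two networks \cite{LDD}. No layer structure is imposed on the reduced-order network. The search is a bilinear matrix inequality (BMI), which is made convex in \cite{DTD} by restricting the multipliers; see \cite{DGT} for a later variant. This leaves a basic question open. \emph{If the BMI could be solved globally, over all architectures, what would it achieve?}

Two lines of work bear on this question. The first concerns the strength of the certificates. The tightness of the SDP for a given network is studied in \cite{Zhang}, stronger families of constraints are given in \cite{Brown,Noori,DNN}, and the functions that can be analysed exactly by linear relaxations are studied in \cite{Baader}. The second concerns particular reduction methods. Merging similar neurons gives error bounds of Lipschitz type \cite{Mis,Tropics}, and stable or equivalent neurons can be removed without error \cite{Serra,Prab}. Minimal representations among networks with one hidden layer are classified in \cite{DK}. None of these results determines, for a given network, the best bound that any smaller network can be certified to satisfy. For linear systems, the corresponding limits are set by minimal realisations and Hankel singular values \cite{Glover}.

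\subsubsection*{Contribution}
This paper gives counterparts of those limits for the synthesis problem of \cite{DTD}.
\begin{enumerate}
\item For every full-order network with one hidden layer and every reduced order, the optimal certified error is equivalent to an elementary merging cost (Theorem~\ref{thm:main}). The comparison uses the same number of neurons on both sides. It yields a lower bound that can be read from the weights (Proposition~\ref{prop:tail}), and its proof limits the advantage of synthesis over neuron pruning (Proposition~\ref{prop:prune}).
\item For every feed-forward full-order network, the least order with zero optimal certified error is determined (Theorem~\ref{thm:min}).
\end{enumerate}
The proofs treat a reduced-order network with $M$ neurons as an algorithm that makes $M$ queries to the projection onto an unknown self-dual cone. Reading an SDP as a worst case over a class of operators is an idea from performance estimation \cite{THG}, and the vector interpretation of the ReLU constraints is from \cite{RSL,Zhang}. Perturbing an operator away from the queried points is the classical argument against adaptive algorithms \cite{TWW}. The new steps include a perturbation that preserves complementarity exactly, and a fixed-point argument that turns the queries of a deep or implicit network into a single hidden layer.

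\subsection{Notation}
The Euclidean and spectral norms are $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. For $x\in\R^n$, $\hat x=(x,1)$, and $e_0=(0,\dots,0,1)\in\R^{n+1}$. A set of vectors is \emph{acute} if all inner products between its members are non-negative. The set of non-negative combinations of $Z$ is $\cone Z$. A cone $K$ is \emph{self-dual} if it equals $K^*=\{p:\ip pq\ge0\ \forall q\in K\}$. The projection onto a closed convex set $K$ is $\Pi_K$. All spaces are finite-dimensional.

\subsection{Neural networks}
The activation is the ReLU $\phi(s)=\max(s,0)$, applied element-wise. The \emph{order} of a network is its total number of neurons. A network is \emph{shallow} if it has one hidden layer. Outputs may contain a term that is affine in the input. The input set is $\mathcal X=[-1,1]^n$, to which any hyper-rectangle can be brought by an affine change of variables.

\section{Problem statement}

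The full-order network $f$, of order $N$, and the reduced-order network $g$, of order $M$, are
\begin{subequations}\label{nets}
\begin{align}
u&=\phi(\xi),&\xi&=Wu+W_0\hat x,&f&=W_fu+W_d\hat x,\\
z&=\phi(\zeta),&\zeta&=\Psi z+\Psi_0\hat x,&g&=\Psi_fz+\Psi_d\hat x.
\end{align}
\end{subequations}
Both have $n_f$ outputs. The matrix $W$ is strictly lower triangular. The matrix $\Psi$ is only required to be \emph{well-posed}, meaning that
\begin{equation}\label{wp}
U(I-\Psi)+(I-\Psi)^TU\succ0\quad\text{for some diagonal }U\succ0.
\end{equation}
Every feed-forward network is well-posed, with $U=\diag(\epsilon,\epsilon^2,\dots)$ and $\epsilon$ small. So is every ReLU network returned by \cite[Proposition~1]{DTD}, where \eqref{wp} is a diagonal block of the matrix inequality.

The problem is to choose all the weights of $g$, for fixed $M$, so as to minimise the bound on $\|f(x)-g(x)\|$ that quadratic constraints can prove. This bound is defined next.

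\section{Quadratic constraints}

\subsection{Quadratic constraint: The certified error}
Define the \emph{complements} $\bar u=u-\xi$ and $\bar z=z-\zeta$. Let $\mu=(x,u,z,1)$ and $\mu_+=(1,u,\bar u,z,\bar z)$. The vectors $\mu_+$ and $f-g$ are linear in $\mu$. On solutions of \eqref{nets}, $\mu_+\ge0$ and $u_i\bar u_i=z_j\bar z_j=0$.

\begin{definition}\label{def:cert}
A number $\gamma$ is \emph{certified} if
\begin{equation}\label{cert}
\sum_{k=1}^n\lambda_k(1-x_k^2)+\mu_+^T\mathbf T\mu_++\|f-g\|^2-\gamma
\end{equation}
is a negative semi-definite quadratic form in $\mu$ for some $\lambda_k\ge0$ and some symmetric $\mathbf T$. The entries of $\mathbf T$ that multiply $u_i\bar u_i$ or $z_j\bar z_j$ are free, and all others are non-negative. The \emph{certified error} $\E(f,g)$ is the infimum of $\sqrt\gamma$, and
\[
E_M(f)=\inf\{\E(f,g): g\text{ well-posed, of order at most }M\}.
\]
\end{definition}

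\begin{remark}
The multipliers are of the doubly non-negative type used in \cite{Brown,DNN}. They include all the ReLU constraints of \cite[Lemma~1]{DTD}. A bound of the form $\gamma_x\|x\|^2+\gamma$, as used there, yields a certificate for its maximum over the input set, by the S-lemma in each coordinate. The lower bounds below therefore apply to the BMI of \cite{DTD}, over well-posed networks, and to any convex restriction of it. The upper bounds use two features not listed in \cite{DTD}: products of two complements and the feed-through of $x$ to the output. Local bounds on the pre-activations are not included.
\end{remark}

\subsection{Quadratic constraint: Models and self-dual cones}
A \emph{model} assigns a vector in a Euclidean space to each entry of $\mu$, and hence by linearity to each signal. The same symbols are used for these vectors, with $\one$ for the constant. It is required that $\|\one\|=1$, that $\|x_k\|\le1$, that the entries of $\mu_+$ form an acute set, and that each neuron is orthogonal to its complement. Models of a single network are defined in the same way. In a model, $\|f-g\|^2$ is the sum of the squared norms of the $n_f$ output errors.

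\begin{lemma}\label{lem:model}
(a) $\E(f,g)$ is the supremum of $\|f-g\|$ over all models.

(b) Every acute set lies in a self-dual cone of the same space. For a self-dual cone $K$, $p=\Pi_K\xi$ if and only if $p$ and $p-\xi$ are orthogonal members of $K$.

(c) Let $K\ni\one$ be self-dual. With $\Pi_K$ in place of $\phi$, equations \eqref{nets} have a unique solution. It is continuous in the input vectors, and it is a model if $\|x_k\|\le\|\one\|=1$.
\end{lemma}
\begin{pf}
(a) The feasible points of the dual SDP are the Gram matrices of models, so it suffices to check Slater's condition. Let $U_f$ and $U$ satisfy \eqref{wp} for $W$ and $\Psi$, and take $\mu_+^T\mathbf T\mu_+=-c(u^TU_f\bar u+z^TU\bar z)$. For large $c$, the $(u,z)$ block of \eqref{cert} is negative definite. Taking the $\lambda_k$ and then $\gamma$ large makes the whole form negative definite.

(b) By Zorn's lemma the set lies in a maximal acute set $K$. Then $K\subseteq K^*$, and any member of $K^*$ could be added to $K$, so $K=K^*$ (see \cite{BF}). The second statement is Moreau's decomposition \cite{Moreau}.

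(c) By (b), the equation for $z$ is the variational inequality on $K^M$ for the affine map $z\mapsto U((I-\Psi)z-\Psi_0\hat x)$. This map is strongly monotone by \eqref{wp}, so there is a unique solution and it is Lipschitz in $\hat x$ \cite[Chapter~II]{KS}. The same holds for $u$.
\end{pf}

The solution in (c) is called the \emph{evaluation in $K$}. By (b), every model is such an evaluation, so a model of the first few neurons of $f$ extends to all of them. Also by (b),
\begin{equation}\label{pair}
\Pi_K(\alpha p+\alpha'q)=\phi(\alpha)p+\phi(\alpha')q\quad\text{for orthogonal }p,q\in K\text{ and }\alpha,\alpha'\in\R.
\end{equation}

\section{Optimal reduced-order networks}

\subsection{Full-order networks with one hidden layer}
Consider
\begin{equation}\label{shallow}
f(x)=\sum_{i=1}^Na_i\phi(w_i^T\hat x)+W_d\hat x,\qquad a_i\in\R^{n_f},\quad w_i=(v_i,b_i),\quad v_i\ne0,
\end{equation}
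and put
\[
\kappa=\max_i\frac{|b_i|}{\|v_i\|},\qquad \ell=\sqrt{1+\ln(1+\kappa)}.
\]
If every pre-activation changes sign on $\mathcal X$, then $\kappa\le\sqrt n$.

\begin{definition}
An \emph{$M$-merging} of $f$ is an identity
\begin{equation}\label{merge}
f(x)=h(x)+A\big(\phi(P\hat x)-\phi(R\hat x)\big)\qquad\forall x\in\R^n,
\end{equation}
where $h$ is shallow of order at most $M$, and $P,R$ have any finite number of rows. The \emph{merging cost} $D_M(f)$ is the infimum, over all $M$-mergings, of
\[
\|A\|\,\max_{x\in\mathcal X}\|(P-R)\hat x\|.
\]
\end{definition}

For example, the rows of $P$ may be rescaled neurons of $f$ and the rows of $R$ rescaled centres of their clusters. Two nearby neurons with opposite output weights may also be cancelled against each other. The cost is the error bound that follows from $|\phi(s)-\phi(t)|\le|s-t|$.

\begin{theorem}\label{thm:main}
For every network \eqref{shallow} and every $M\ge0$,
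\[
\frac{D_M(f)}{75\,\ell}\le E_M(f)\le\sqrt{\frac\pi2}\,D_M(f).
\]
The upper bound holds with shallow reduced-order networks alone. Consequently, restricting the synthesis to shallow networks increases its optimal value by a factor of at most $94\,\ell$.
\end{theorem}
\begin{pf}See Appendices 1 to 3.\end{pf}

The constants have not been optimised. Section~\ref{sec:ex} shows that the order of $\ell$ in the first inequality cannot be improved.

The theorem gives a lower bound that needs no optimisation. Suppose that $n_f=1$ and that no two $w_i$ are parallel. Let $d_i$ be the distance from $w_i$ to the union of the lines $\R e_0$ and $\R w_k$, $k\ne i$. Number the neurons so that $\sigma_i=|a_i|d_i$ is non-increasing.

\begin{proposition}\label{prop:tail}
With these assumptions,
\[
D_M(f)\ge\frac12\sum_{i>M}\sigma_i,\qquad E_M(f)\ge\frac1{150\,\ell}\sum_{i>M}\sigma_i.
\]
\end{proposition}
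\begin{pf}See Appendix 4.\end{pf}

Next, call a shallow network \emph{pruned} if its neurons are among those of $f$, with the output layer left free. Once these neurons are chosen, a Schur complement makes the synthesis of the output layer a convex SDP.

\begin{proposition}\label{prop:prune}
For every network \eqref{shallow}, the infimum of $\E(f,h)$ over pruned networks $h$ of order at most $M$ is at most $75\,\ell\sqrt{n+1}\,E_M(f)$.
\end{proposition}
\begin{pf}See Appendix 4.\end{pf}

\subsection{Full-order networks of any depth}
Regard the signals of $f$ as linear forms in the symbols $x,1,u_1,\dots,u_N$. Neuron $k$ is \emph{redundant} if one of the following holds, and it is then eliminated by the stated substitution.
\begin{enumerate}
\item $\xi_k\in\cone\{1,u_i,\bar u_i:i<k\}$. Substitute $u_k=\xi_k$.
\item $-\xi_k\in\cone\{1,u_i,\bar u_i:i<k\}$. Substitute $u_k=0$.
\item $\xi_k=\alpha u_i+\alpha'\bar u_i$ for some $i<k$. Substitute $u_k=\phi(\alpha)u_i+\phi(\alpha')\bar u_i$.
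\end{enumerate}
Each test is a linear feasibility problem. Neuron $k$ is \emph{unobservable} if column $k$ of both $W$ and $W_f$ is zero.

Sweep forwards through the network, eliminating redundant neurons. Then sweep backwards, deleting unobservable ones. Call the result $f^\star$ and its order $N^\star$. Deletion cannot create redundancy, so $f^\star$ has no neurons of either kind.

\begin{theorem}\label{thm:min}
For every feed-forward network $f$, $\E(f,f^\star)=0$, and $E_M(f)>0$ for all $M<N^\star$. Hence $E_M(f)=0$ if and only if $M\ge N^\star$.
\end{theorem}
\begin{pf}See Appendix 5.\end{pf}

The lower bound covers implicit reduced-order networks, and also sequences of networks whose weights grow without bound.

\section{Examples}\label{sec:ex}

The first example shows that the factor $\ell$ is needed. Let $J$ be even and $n=4^{J+1}$. Let $v_1,\dots,v_n$ be the rows of a Hadamard matrix, scaled to be orthonormal, and set
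\[
f(x)=\sum_{r=1}^n\sum_{k=1}^J(-1)^k\phi(v_r^Tx-2^k).
\]
Every neuron switches on $\mathcal X$, and $\ell$, $\sqrt J$ and $\sqrt{\log n}$ are of the same order. The distance from $(v_r,-2^k)$ to the line through $(v_r,-2^j)$, $j\ne k$, is $|2^k-2^j|/\sqrt{1+4^j}\ge1/\sqrt5$. The other relevant distances are at least $1$. Proposition~\ref{prop:tail} gives $D_0(f)\ge nJ/(2\sqrt5)$.

Now fix a model and an index $r$, with neurons $u_1,\dots,u_J$. Taking the inner product of $\xi_k-\xi_{k+1}=2^k\one$ with $u_{k+1}$ gives $\ip{u_k}{u_{k+1}}\ge\|u_{k+1}\|^2$. Hence $\|u_k-u_{k+1}\|^2\le\|u_k\|^2-\|u_{k+1}\|^2$, and
\[
\Big\|\sum_k(-1)^ku_k\Big\|\le\sqrt{J/2}\,\|u_1\|\le\sqrt{J/2}\,\|v_r^Tx\|.
\]
The last step uses $\Pi_K(-2\one)=0$ and the non-expansiveness of $\Pi_K$. Since $\sum_r\|v_r^Tx\|^2\le n$, it follows that $E_0(f)\le n\sqrt{J/2}$. Thus $D_0(f)/E_0(f)\ge\sqrt{J/10}$.

The second example has one input, as in the experiments of \cite{DTD}. For $f(x)=N^{-1}\sum_{i=0}^{N-1}\phi(x-i/N)$, all $\sigma_i\ge1/(\sqrt2N^2)$ and $\ell<1.31$, so $E_M(f)\ge(N-M)/(300N^2)$. On $\mathcal X$, this function is computed exactly by a deep network of order $O(\sqrt N)$ \cite{DDFHP}. The gap between the certified and the true error therefore remains even if the BMI is solved globally.

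Finally, $f(x)=\phi(\phi(x)-\frac12)$ has $N^\star=2$, although it computes $\phi(x-\frac12)$. The certified order of a deep network depends on its weights as well as on its input/output map.

\section*{Conclusions}
The optimal value of the reduced-order synthesis problem was characterised, up to a sharp factor, for full-order networks with one hidden layer. Merging neurons is optimal to within that factor among all deep and implicit networks of the same order. For deep full-order networks, the order at which the optimal value vanishes was found exactly. It remains open to estimate $E_M(f)$ for deep $f$ and $M<N^\star$, and to compute a near-optimal merging in polynomial time.

\begin{thebibliography}{99}
\bibitem{Baader} M. Baader, M. N. M\"uller, Y. Mao and M. Vechev, ``Expressivity of ReLU-networks under convex relaxations,'' arXiv:2311.04015.
\bibitem{BF} G. P. Barker and J. Foran, ``Self-dual cones in Euclidean spaces,'' \emph{Linear Algebra Appl.}, vol. 13, 1976.
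\bibitem{Brown} R. Brown, E. Schmerling, N. Azizan and M. Pavone, ``A unified view of SDP-based neural network verification through completely positive programming,'' arXiv:2203.03034.
\bibitem{Chares} R. Chares, ``Cones and interior-point algorithms for structured convex optimization involving powers and exponentials,'' Ph.D. thesis, Universit\'e catholique de Louvain, 2009.
\bibitem{DDFHP} I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova, ``Nonlinear approximation and (deep) ReLU networks,'' \emph{Constr. Approx.}, vol. 55, 2022.
\bibitem{DK} S. Dereich and S. Kassing, ``On minimal representations of shallow ReLU networks,'' arXiv:2108.05643.
\bibitem{DGT} R. Drummond, C. Guiver and M. C. Turner, ``Convex neural network synthesis for robustness in the 1-norm,'' arXiv:2405.19029.
\bibitem{DTD} R. Drummond, M. C. Turner and S. R. Duncan, ``Reduced-order neural network synthesis with robustness guarantees,'' arXiv:2102.09284.
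\bibitem{FMP} M. Fazlyab, M. Morari and G. J. Pappas, ``Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{Glover} K. Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol. 39, 1984.
\bibitem{KS} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{LDD} J. Li, R. Drummond and S. R. Duncan, ``Robust error bounds for quantised and pruned neural networks,'' arXiv:2012.00138.
\bibitem{Mis} P. Misiakos, G. Smyrnis, G. Retsinas and P. Maragos, ``Neural network approximation based on Hausdorff distance of tropical zonotopes,'' in \emph{ICLR}, 2022.
\bibitem{Moreau} J.-J. Moreau, ``D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires,'' \emph{C. R. Acad. Sci. Paris}, vol. 255, 1962.
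\bibitem{Nes} Y. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol. 9, 1998.
\bibitem{Noori} S. Vahedi Noori, B. Hu, G. Dullerud and P. Seiler, ``A complete set of quadratic constraints for repeated ReLU and generalizations,'' arXiv:2407.06888.
\bibitem{Prab} P. Prabhakar, ``Bisimulations for neural network reduction,'' arXiv:2110.03726.
\bibitem{RSL} A. Raghunathan, J. Steinhardt and P. Liang, ``Semidefinite relaxations for certifying robustness to adversarial examples,'' arXiv:1811.01057.
\bibitem{Serra} T. Serra, A. Kumar and S. Ramalingam, ``Lossless compression of deep neural networks,'' arXiv:2001.00218.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
\bibitem{TWW} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.
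\bibitem{Tropics} C. Vossos and P. Maragos, ``TROPICS: Tropical geometry for structured neural network compression through zonotope approximation,'' arXiv:2612.46192.
\bibitem{DNN} H. J. Zhang, A. Papalia, M. Everett and D. M. Rosen, ``$(\mathrm{DNN})^2$: Doubly non-negative relaxations for deep neural networks,'' arXiv:2608.24743.
\bibitem{Zhang} R. Y. Zhang, ``On the tightness of semidefinite relaxations for certifying robustness to adversarial examples,'' arXiv:2006.06759.
\end{thebibliography}

\section*{Appendices}

\subsection*{Appendix 1: Test functions and mergings}

Let $\mathcal Q$ be the compact convex set of matrices $Q=\diag(Q_x,1)$ such that $Q_x\succeq I_n/2$ and the diagonal entries of $Q_x$ are at most $1$. Let $C$ have rows $c_1^T,\dots,c_M^T$, with $c_j\in\R^{n+1}$. Let $\mathcal Y$ be the union of $\R e_0$, the $\R w_i$ and the $\R c_j$. A \emph{test function} for $(Q,C)$ is a map $F$ from $\mathcal Y$ to a Euclidean space such that, for all $t\in\R$ and $p,q\in\mathcal Y$,
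\[
F(tp)=|t|F(p),\qquad F(e_0)=F(c_j)=0,\qquad\|F(p)-F(q)\|\le\|Q^{1/2}(p-q)\|.
\]
Write $[f,F]=\|\sum_ia_iF(w_i)^T\|_F$. For a merging \eqref{merge}, write $S=(P-R)^T(P-R)$. The next lemma is a quadratic version of Kantorovich--Rubinstein duality.

\begin{lemma}\label{lem:dual}
Suppose that $[f,F]<\eta$ for every test function for $(Q,C)$. Then $f$ has a merging in which $h$ is $B\phi(C\hat x)$ plus an affine function, $\|A\|<1$ and $\tr(SQ)<\eta^2$.
\end{lemma}
\begin{pf}
Let $y_1,\dots,y_m$ span the distinct lines of $\mathcal Y$ other than $\R e_0$ and the $\R c_j$. If there are none, take $h=f$. Otherwise, define $\delta:\mathcal Y\to\R^m$ by letting $\delta(ty_l)$ be $|t|$ times the $l$th unit vector, with $\delta=0$ on the remaining lines. Put $\varphi=(\phi(y_l^T\hat x))_l$ and $V=\sum_ia_i\delta(w_i)^T$. Modulo affine functions and combinations of the $\phi(c_j^T\hat x)$, one has $\phi(p^T\hat x)\equiv\delta(p)^T\varphi$ for $p\in\mathcal Y$, and so $f\equiv V\varphi$.

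Given finitely many pairs $p_k,r_k\in\mathcal Y$, let $\Delta$ have rows $(\delta(p_k)-\delta(r_k))^T$. Let $\mathcal L$ be the set of symmetric matrices $L$ such that $L\preceq\Delta^T\Delta$ for some family with $\sum_k\|Q^{1/2}(p_k-r_k)\|^2<\eta^2$. Families can be scaled and concatenated, so $\mathcal L$ is convex. The pairs $(ty_l,0)$ show that it contains a positive multiple of $I$.

Suppose $V^TV\notin\mathcal L$. By separation, some symmetric $Y\ne0$ has $\tr(YL)\le\tr(YV^TV)$ for all $L\in\mathcal L$. Since $\mathcal L$ is closed downwards, $Y\succeq0$. The right-hand side is then positive, and can be scaled to $\eta^2$. Families of one scaled pair now show that $F=Y^{1/2}\delta$ is a test function. But $[f,F]=\|VY^{1/2}\|_F=\eta$, a contradiction.

Hence $V^TV\preceq\Delta^T\Delta$ for some such family, so $V=A\Delta$ with $\|A\|\le1$. Taking $p_k^T$ and $r_k^T$ as the rows of $P$ and $R$ gives \eqref{merge}. Replacing $(A,P,R)$ by $(A/t,tP,tR)$, with $t$ slightly above $1$, gives $\|A\|<1$.
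\end{pf}

\subsection*{Appendix 2: The queries of a reduced-order network}

\begin{lemma}\label{lem:twist}
For every well-posed $g$ of order $M$, there is a continuous map $C:\mathcal Q\to\R^{M\times(n+1)}$ such that every test function for $(Q,C(Q))$ satisfies
\[
[f,F]\le37.5\,\ell\,\E(f,g).
\]
\end{lemma}
\begin{pf}
\emph{Step 1: the cone.} Put $\theta=1/(2\ell^2)\le1/2$. In $\R^n\times\R\times\R$, take the power cone \cite{Chares}
\[
K=\Big\{(y,s,t):s,t\ge0,\ \|y\|\le\big(s/\sqrt\theta\big)^\theta\big(t/\sqrt{1-\theta}\big)^{1-\theta}\Big\}.
\]
It contains $\one=(0,1,0)$ and $\nu_0=(0,0,1)$. A \emph{label} is a pair $(\omega,\tau)$ of a unit vector in $\R^n$ and a real number. Each label gives a member of $K$,
\[
r(\omega,\tau)=\big(\omega,\ \sqrt\theta\,e^{(1-\theta)\tau},\ \sqrt{1-\theta}\,e^{-\theta\tau}\big).
\]
The weighted arithmetic--geometric mean inequality gives $K\subseteq K^*$. Testing against $\one$, $\nu_0$ and $r(\omega,\tau)$, and minimising over the label, gives $K^*\subseteq K$. The equality case shows that two vectors $r$ are orthogonal exactly when their labels are opposite. Every point of $K$ with $y\ne0$ equals $\|y\|r(y/\|y\|,\tau)+\lambda\one$, where $\lambda\ge0$ and $\tau$ is determined by $t/\|y\|$.

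Define $\beta(\tau)=\sqrt\theta\sinh\tau/\cosh\theta\tau$. This is an odd increasing bijection of $\R$, and direct calculation gives
\begin{equation}\label{split}
(\omega,\beta(\tau),0)=\frac{e^{\theta\tau}r(\omega,\tau)-e^{-\theta\tau}r(-\omega,-\tau)}{2\cosh\theta\tau}.
\end{equation}

Given $Q\in\mathcal Q$, assign the vector $(Q^{1/2}w,0)$ to each form $w^T\hat x$. This respects the norm constraints on the inputs. Write $Q^{1/2}w_i=m_i(\omega_i,\beta(\tau_i))$ with $m_i>0$. Since $Q_x\succeq I/2$, $|\beta(\tau_i)|\le\sqrt2\kappa$. The function $e^{-L/2}\sinh(L)/\sqrt L$ increases for $L\ge2$. Comparing its values at $2$ and at $1/\theta=2+2\ln(1+\kappa)$ gives $\beta(1/\theta)\ge\sqrt2\sinh(1)(1+\kappa)$. Therefore
\begin{equation}\label{range}
\theta|\tau_i|\le1,\qquad i=1,\dots,N.
\end{equation}

\emph{Step 2: the queries.} Let $\zeta=(y,s,t)$, $z=\Pi_K\zeta$ and $\bar z=z-\zeta$. If $y=0$, then $z,\bar z\in\cone\{\one,\nu_0\}$ by \eqref{pair}. If $y\ne0$, then, with $\omega=y/\|y\|$,
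\begin{equation}\label{query}
z=\alpha\,r(\omega,\tau)+\lambda\one,\qquad\bar z=\bar\alpha\,r(-\omega,-\tau)+\bar\lambda\one
\end{equation}
for some $\tau$ and some non-negative coefficients with $\alpha+\bar\alpha=\|y\|$. This is immediate if $z$ or $\bar z$ is zero. Otherwise, one of them has a non-zero first block, so its last two coordinates are positive. Orthogonality then forces the other to have a non-zero first block and the opposite label.

The number $\tau$ is continuous on $\{y\ne0\}$, because it can be read from the last coordinate of $z$ where $\alpha>0$, and from that of $\bar z$ where $\bar\alpha>0$. Define
\[
c(\zeta)=\|y\|\frac{(\omega,\beta(\tau))}{\sqrt{1+\beta(\tau)^2}}\quad(y\ne0),\qquad c(\zeta)=0\quad(y=0).
\]
As $\|c(\zeta)\|=\|y\|$, this map is continuous everywhere. Evaluate $g$ in $K$ and set $c_j(Q)=Q^{-1/2}c(\zeta_j)$. By Lemma~\ref{lem:model}(c), these vectors are the rows of a continuous map $C(Q)$.

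\emph{Step 3: a Lipschitz function of the labels.} Fix $Q$ and a test function $F$ for $(Q,C(Q))$. From now on, consider only labels with $Q^{-1/2}(\omega,\beta(\tau))\in\mathcal Y$, and let $F_0(\omega,\tau)$ be the value of $F$ at that point. The function $F_0$ takes equal values at opposite labels. It vanishes at the labels \eqref{query} of the neurons of $g$. Comparison with the point $\beta(\tau)e_0$ gives $\|F_0\|\le1$.

For two labels, put $\rho=\|\omega-\omega'\|$ and $d=\tau-\tau'$, and let primes denote values at the second label. Suppose that $|d|\le1$ and, by symmetry, that $|\tau|\le|\tau'|$. If $|\tau|<1$, then $|\tau'|\le2$. The derivative of $\beta$ is at most $\sqrt\theta\cosh2<2.7$ on $[-2,2]$, so
\begin{equation}\label{lip}
\|F_0-F_0'\|\le\rho+2.7|d|.
\end{equation}
If $|\tau|\ge1$, then $t=\beta(\tau)/\beta(\tau')\in(0,1]$. The derivative of $\ln\beta$ is at most $\coth1<1.35$ on $[1,\infty)$, so $1-t\le1.35|d|$. By homogeneity,
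\[
\|F_0-F_0'\|\le\|F_0-tF_0'\|+1-t\le\|\omega-t\omega'\|+1-t\le\rho+2(1-t),
\]
and \eqref{lip} holds again.

Let $\chi(\tau)=\cosh(\min\{\theta|\tau|,1\})/\cosh1$. This function is at most $1$ and is $0.4$-Lipschitz. Put $G=\chi F_0$. Then $\|G\|\le1$, and for $|d|\le1$,
\[
\|G-G'\|^2\le(\rho+3.1|d|)^2\le11(\rho^2+d^2).
\]

\emph{Step 4: perturbing the cone.} Append the target space of $F$ to $\R^{n+2}$. With $\epsilon=\sqrt\theta/6$, define
\[
\nu=\big(\sqrt{1-\epsilon^2\|G\|^2},\ \epsilon G\big),\qquad
\tilde r(\omega,\tau)=\big(\omega,\ \sqrt\theta\,e^{(1-\theta)\tau},\ \sqrt{1-\theta}\,e^{-\theta\tau}\nu\big).
\]
Thus the last coordinate of $r$ is rotated towards the new directions. The vector $\nu$ has unit length, and
\[
\|\nu-\nu'\|^2\le\frac{\epsilon^2}{1-\epsilon^2}\|G-G'\|^2\le\frac\theta{35}\|G-G'\|^2.
\]
Since $11/35<1/e$, Step 3 gives
\begin{equation}\label{nu}
\|\nu-\nu'\|^2\le\frac\theta e(\rho^2+d^2)\quad\text{if }|d|\le1,\qquad\|\nu-\nu'\|^2\le\frac\theta e\quad\text{always}.
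\end{equation}
Expanding the inner product gives
\begin{equation}\label{slack}
e^{\theta d}\ip{\tilde r(\omega,\tau)}{\tilde r(-\omega',-\tau')}=k(d)+\frac{e^{\theta d}}2\rho^2-\frac{1-\theta}2\|\nu-\nu'\|^2,
\end{equation}
where $k(d)=\theta e^d+1-\theta-e^{\theta d}$. Here $k(0)=0$. The derivative $\theta(e^d-e^{\theta d})$ has the sign of $d$, and has modulus at least $\theta(1-\theta)|d|/e$ for $|d|\le1$. Hence
\[
k(d)\ge\frac{\theta(1-\theta)}{2e}\min\{d^2,1\}.
\]
Together with \eqref{nu}, and $e^{\theta d}\ge1/e$ for $|d|\le1$, this shows that \eqref{slack} is non-negative. It is zero when the two labels coincide. So the vectors $\tilde r$, together with $\one$ and $\nu_0$, form an acute set in which opposite labels are orthogonal.

\emph{Step 5: the model.} Keep the inputs and all signals of $g$ from Step 2. At the labels of $g$, $\tilde r=r$. For the neurons of $f$, set
\[
u_i=\frac{m_ie^{\theta\tau_i}}{2\cosh\theta\tau_i}\tilde r(\omega_i,\tau_i),\qquad
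\bar u_i=\frac{m_ie^{-\theta\tau_i}}{2\cosh\theta\tau_i}\tilde r(-\omega_i,-\tau_i).
\]
The terms in $\nu$ cancel in $u_i-\bar u_i$, which equals $\xi_i$ by \eqref{split}. By Step 4, this is a model of both networks. The inputs and $g$ have no component in the appended space. By \eqref{range}, the component of $u_i$ there is
\[
\frac{\sqrt{\theta(1-\theta)}}{12\cosh1}F(w_i).
\]
Since $\sqrt{\theta(1-\theta)}\ge1/(2\ell)$ and $24\cosh1<37.5$, Lemma~\ref{lem:model}(a) gives the result.
\end{pf}

\subsection*{Appendix 3: Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} Functions $\phi(w^T\hat x)$, with $w$ on distinct lines other than $\R e_0$, have kinks on distinct hyperplanes. They are therefore linearly independent modulo affine functions. So every identity \eqref{merge} follows, by collecting terms, from
\begin{equation}\label{rules}
\phi(ts)=|t|\phi(s)+\min(t,0)s,\qquad\phi(1)=1.
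\end{equation}
By \eqref{pair}, these rules also hold for $\Pi_K$. Hence \eqref{merge} holds in every model of $f$ and $h$, with $\Pi_K$ in place of $\phi$. Let $\Gamma$ be the Gram matrix of $x_1,\dots,x_n,\one$. Since $\Pi_K$ is non-expansive,
\begin{equation}\label{upper}
\|f-h\|^2\le\|A\|^2\tr(S\Gamma).
\end{equation}
Nesterov's theorem \cite{Nes} states that if $S,\Gamma\succeq0$ and $\Gamma$ has unit diagonal, then $\tr(S\Gamma)\le\frac\pi2\max_{s\in\{\pm1\}^{n+1}}s^TSs$. Raising the diagonal of $\Gamma$ to $1$ does not decrease $\tr(S\Gamma)$, and the last entry of $s$ may be taken to be $1$. Thus $\E(f,h)\le\sqrt{\pi/2}\,\|A\|\max_{\mathcal X}\|(P-R)\hat x\|$.

\emph{Lower bound.} Fix $g$ and $\eta>37.5\,\ell\,\E(f,g)$, and take $C(\cdot)$ from Lemma~\ref{lem:twist}. For each $Q_0\in\mathcal Q$, Lemma~\ref{lem:dual} gives a merging with hidden weights $C(Q_0)$, output weights $B$, $\|A\|<1$ and $\tr(SQ_0)<\eta^2$. Choose $t>0$ so small that $\|[A\ \ tB]\|\le1$. For any $Q$, the matrices
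\[
[A\ \ tB],\qquad\begin{bmatrix}P\\C(Q_0)/t\end{bmatrix},\qquad\begin{bmatrix}R\\C(Q)/t\end{bmatrix}
\]
define a merging with hidden weights $C(Q)$. Its matrix $S_{Q_0}(Q)$ is continuous in $Q$, and $\tr(S_{Q_0}(Q)Q)<\eta^2$ on a neighbourhood of $Q_0$.

Take a finite cover of $\mathcal Q$ by these neighbourhoods, indexed by $\alpha$, and a subordinate partition of unity $\rho_\alpha$. At each $Q$, combine the mergings with weights $\rho_\alpha(Q)$. To do so, multiply each of $A_\alpha,P_\alpha,R_\alpha$ by $\sqrt{\rho_\alpha(Q)}$ and concatenate. All these mergings have the same hidden weights $C(Q)$, so the result is again an $M$-merging. It satisfies
\[
AA^T=\sum_\alpha\rho_\alpha A_\alpha A_\alpha^T\preceq I,\qquad S(Q)=\sum_\alpha\rho_\alpha(Q)S_\alpha(Q),\qquad\tr(S(Q)Q)<\eta^2.
\]
By Brouwer's theorem, the map $Q\mapsto\Pi_{\mathcal Q}(Q+S(Q))$ has a fixed point $Q_*$. For $S_*=S(Q_*)$, the optimality condition of the projection gives
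\[
\tr(S_*Q)\le\tr(S_*Q_*)<\eta^2\qquad\forall Q\in\mathcal Q.
\]
For $x\in\mathcal X$, the matrix $Q=\diag((xx^T+I)/2,1)$ lies in $\mathcal Q$, and $\hat x\hat x^T\preceq2\diag(xx^T,1)\preceq4Q$. Therefore $\hat x^TS_*\hat x\le4\eta^2$ on $\mathcal X$, and $D_M(f)\le2\eta$. Taking the infimum over $\eta$ and $g$ proves the lower bound. The last statement follows from $75\sqrt{\pi/2}<94$.\hfill$\blacksquare$

\subsection*{Appendix 4: Proofs of Propositions \ref{prop:tail} and \ref{prop:prune}}

All angles below are angles between lines, and lie in $[0,\pi/2]$.

\emph{Proposition \ref{prop:tail}.} Write $d_i=\|w_i\|\sin\vartheta_i$, where $\vartheta_i$ is the least angle from $w_i$ to $e_0$ or another $w_k$. Fix an $M$-merging. A neuron of $h$ makes an angle less than $\vartheta_i/2$ with $w_i$ for at most one $i$. So at least $N-M$ indices $i$ have no such neuron. For these indices, put $F(tw_i)=|t|\,\mathrm{sign}(a_i)d_i/2$. Put $F=0$ on the other lines of $f$, on the lines of $h$, and on $\R e_0$.

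By the definition of $d_i$ and the inequality $\sin(\vartheta_i/2)\ge\frac12\sin\vartheta_i$, $F$ is $1$-Lipschitz. McShane's formula $p\mapsto\inf_q(F(q)+\|p-q\|)$ extends it to a $1$-Lipschitz function on $\R^{n+1}$ with $F(tp)=|t|F(p)$. The rules \eqref{rules} remain true if $\phi(w^T\hat x)$ is replaced by $F(w)$ and affine terms by zero. So \eqref{merge} gives
\[
\frac12\sum_{i>M}\sigma_i\le\sum_ia_iF(w_i)\le\|A\|\,\|P-R\|_F\le\|A\|\max_{\mathcal X}\|(P-R)\hat x\|.
\]
The last step follows by averaging $\|(P-R)\hat x\|^2$ over the vertices of $\mathcal X$. Theorem~\ref{thm:main} gives the bound on $E_M(f)$.\hfill$\blacksquare$

\emph{Proposition \ref{prop:prune}.} Fix $g$ and $\eta>37.5\,\ell\,\E(f,g)$, and let $C=C(I)$ be given by Lemma~\ref{lem:twist}. Form $C'$ by replacing each non-zero $c_j$ with a vector $c_j'\in\{w_1,\dots,w_N\}$ at the least angle from it. Let $F$ be a test function for $(I,C')$, and extend it by zero to the lines $\R c_j$. For $p\ne0$ on a line of $f$, $\angle(p,c_j')\le2\angle(p,c_j)$. So for all $q\in\R c_j$,
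\[
\|F(p)\|\le\|p\|\sin\angle(p,c_j')\le2\|p\|\sin\angle(p,c_j)\le2\|p-q\|.
\]
Thus the extension is consistent and $F/2$ is a test function for $(I,C)$, whence $[f,F]<2\eta$. Lemma~\ref{lem:dual} gives a merging with $h$ pruned, $\|A\|<1$ and $\tr S<4\eta^2$. Since $\Gamma\preceq(n+1)I$ in \eqref{upper}, $\E(f,h)\le2\eta\sqrt{n+1}$.\hfill$\blacksquare$

\subsection*{Appendix 5: Proof of Theorem \ref{thm:min}}

Let $Z$ be a finite acute set of non-zero vectors in a space $H$. Say that $Z$ \emph{forces} $\xi\in H$ if $\xi=p-q$ for orthogonal $p,q\in\cone Z$. In that case $\Pi_K\xi=p$ for every self-dual cone $K\supseteq Z$.

\begin{lemma}\label{lem:step}
If $Z$ does not force $\xi$, then $\xi=u-\bar u$ for some orthogonal $u,\bar u\in H\oplus\R$ that lie outside $H$ and have positive inner products with every member of $Z$.
\end{lemma}
\begin{pf}
The sum $s$ of the members of $Z$ has a positive inner product with each of them. So there is a vector $a\in H$ of least norm such that $\ip ay\ge|\ip\xi y|$ for all $y\in Z$. The optimality conditions give $a=p+q$, with $p,q\in\cone Z$ and $\ip{a-\xi}p=\ip{a+\xi}q=0$. Hence $\|a\|^2=\ip\xi{p-q}$, and
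\[
\|\xi\|^2-\|a\|^2=\|\xi-p+q\|^2+4\ip pq.
\]
This is positive, because $Z$ does not force $\xi$. For small $\epsilon>0$, choose $t>0$ so that $a'=(a+\epsilon s,t)$ has norm $\|\xi\|$. Take $u=(a'+\xi)/2$ and $\bar u=(a'-\xi)/2$.
\end{pf}

The substitutions that define $f^\star$ are valid in every self-dual cone containing $\one$, by Lemma~\ref{lem:model}(b) and \eqref{pair}. So $f$ and $f^\star$ have the same output in every evaluation. It follows that $\E(f,f^\star)=0$ and that $\E(f,g)=\E(f^\star,g)$ for all $g$. Assume from now on that $f=f^\star$ and $E_M(f)=0$. It must be shown that $M\ge N$.

\emph{Step 1: a reference model.} There is a model of $f$ with the following two properties.
\begin{itemize}
\item[(I)] The vectors $x_1,\dots,x_n,\one,u_1,\dots,u_N$ are linearly independent.
\item[(II)] All inner products among $\one$, the $u_i$ and the $\bar u_i$ are positive, except those between a neuron and its own complement.
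\end{itemize}
To construct it, start with orthonormal $x_1,\dots,x_n,\one$ and add the neurons in order. Suppose that $\{\one,u_i,\bar u_i:i<k\}$ forces $\xi_k=p-q$. By (II), either $p=0$, or $q=0$, or $p$ and $q$ are multiples of the two members of one complementary pair. By (I), the same relation holds between linear forms, so neuron $k$ is redundant. This is excluded, and Lemma~\ref{lem:step} continues the construction. Let $H$ be the final space.

\emph{Step 2: a reference cone.} For each ordered complementary pair $(p,q)$, scaled to unit length, take the ball $\{p+\epsilon b:\|b-q\|\le1\}$. It contains $p$. For small $\epsilon>0$, these balls together with $\one$ form an acute set. This follows from (II), except between the two balls of one pair. For those, $\|b-q\|\le1$ and $\|b'-p\|\le1$ imply
\[
\ip{p+\epsilon b}{q+\epsilon b'}\ge\frac\epsilon2(\|b\|^2+\|b'\|^2)-\epsilon^2\|b\|\|b'\|\ge0.
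\]
Let $K\subset H$ be a self-dual cone containing this set. The reference model is the evaluation of $f$ in $K$. If $y\in K$ is orthogonal to $p$, then $\ip yb\ge0$ whenever $\|b-q\|\le1$, so $\ip yq\ge\|y\|$. Thus
\begin{equation}\label{expose}
K\cap p^\perp=\cone\{q\}\quad\text{for each ordered complementary pair }(p,q).
\end{equation}

\emph{Step 3: the limiting queries determine the output.} Take networks $g_m$ of order $M$ with $\E(f,g_m)\to0$, and evaluate them in $K$. Let $Z_m$ consist of $\one$ and the non-zero vectors among the $z_j,\bar z_j$, scaled to unit length. Along a subsequence, $Z_m$ converges to a set $Z\subset K$ of at most $2M+1$ unit vectors, with $\one\in Z$.

Call a model of $f$ \emph{compatible} if its space contains $H$, it has the reference inputs, and its neurons and complements together with $Z$ form an acute set. The reference model is compatible. The claim is that all compatible models have the reference output.

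Let $u_i',\bar u_i'$ be a compatible model, let $s$ be the sum of the members of $Z$, and fix $\epsilon\in(0,1)$. The vectors $p_i=u_i'+\epsilon s$ and $q_i=\bar u_i'+\epsilon s$ form an acute set, and their inner products with members of $Z$ are at least $\epsilon$. For large $m$, they and $Z_m$ therefore lie in a self-dual cone $K_m$. The evaluations of $g_m$ in $K$ and in $K_m$ coincide. So the outputs of $f$ in these two cones differ by at most $2\E(f,g_m)$.

On the other hand, $p_i-q_i=\xi_i'$. With $y=\Pi_{K_m}\xi_i'$ and $\bar y=y-\xi_i'$,
\[
\|p_i-y\|^2=\ip{p_i-y}{q_i-\bar y}\le\ip{p_i}{q_i}=O(\epsilon).
\]
By non-expansiveness and induction over the neurons, the evaluation of $f$ in $K_m$ is within $O(\sqrt\epsilon)$ of the primed model, uniformly in $m$. Letting $m\to\infty$ and then $\epsilon\to0$ proves the claim.

\emph{Step 4: every neuron lies in $\cone Z$.} Call neuron $k$ \emph{free} in a compatible model if $u_k\notin H+\spn\{u_i:i<k\}$, and $u_k,\bar u_k$ have positive inner products with every member of
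\[
Z^{(k)}=Z\cup\{u_i,\bar u_i:i<k\}.
\]
Two compatible models can be averaged by assigning $(y',y'')/\sqrt2$ to a signal with values $y'$ and $y''$, with $H$ embedded in the same way. The average is compatible. It has property (I) if either model does, and a neuron that is free in either model is free in the average. Hence there is a compatible model that satisfies (I) and in which every neuron that can be free is free. Fix this model.

Suppose that neuron $k$ is not free. Then $Z^{(k)}$ forces $\xi_k$. Otherwise, Lemma~\ref{lem:step} would make neuron $k$ free, and Lemma~\ref{lem:model} would extend the result to a compatible model. So $u_k,\bar u_k\in\cone Z^{(k)}$.

In fact $u_k,\bar u_k\in\cone Z$. By induction on $k$, they are non-negative combinations of members of $Z$ and of vectors $u_i,\bar u_i$ of earlier free neurons. Each vector of the second kind has a positive inner product with all these generators except its own partner. If it occurred in one of $u_k,\bar u_k$, then the other would be a multiple of that partner, contrary to (I).

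Now suppose that some neuron is free, and let $i$ be the last one. All later neurons and their pre-activations lie in $H$. By Step 3, so do the outputs. Since neuron $i$ is not unobservable, it has a non-zero weight in one of these pre-activations or outputs. This gives $u_i\in H+\spn\{u_j:j<i\}$, a contradiction. Hence no neuron is free, and all $u_i,\bar u_i$ lie in $\cone Z\subseteq K$.

\emph{Step 5: counting.} By uniqueness of the evaluation in $K$, the fixed model is the reference model. Write $u_i$ as a positive combination of members of $Z$. Each of them is orthogonal to $\bar u_i$, so by \eqref{expose} it equals $u_i/\|u_i\|$. Likewise $\bar u_i/\|\bar u_i\|\in Z$. Together with $\one$, these are $2N+1$ distinct members of $Z$. Therefore $2N+1\le2M+1$.\hfill$\blacksquare$

\end{document}
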